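# The optimal robustness of classifiers built from random partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Głuch and Urbanke make an accurate classifier robust by cutting $\mathbb R^d$ at random into cells of diameter at most $D$ and taking a majority vote in each cell. The price is the probability that a ball of radius $\epsilon$ is cut. We determine this price for the best partition. As $d$ and $D/\epsilon$ grow, at any relative rate, the largest achievable probability that the ball stays whole is $\exp(-(2\sqrt2+o(1))\,d\epsilon/D)$. The constant was known to lie between $2$ and $4$. The proof rests on a dimension-free concentration inequality for many mutually separated sets in Gaussian space. The same inequality gives the sharp robustness exponent for classifiers with many classes, and the optimal partition of the concentric spheres dataset.

## 1 INTRODUCTION

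Accurate classifiers can often be fooled by small perturbations of their input (Szegedy et al., 2014). One response is to wrap the classifier in a procedure that provably stabilizes its output, as in randomized smoothing (Cohen et al., 2019). Głuch and Urbanke (2020) proposed a wrapper that also preserves accuracy. It draws a random partition into cells of diameter at most $D$ and labels each cell by a vote of the base classifier $f$ over the data in that cell. The resulting classifier $g$ satisfies
$$\mathbb E\,AR(g,\epsilon)\le 2S(D)+2R(f)+\delta. \tag{1}$$
Here $R$ is the risk, $AR$ is the adversarial risk, and $S(D)$ is the mass that must be deleted to put the classes at distance $D$. The term $\delta$ bounds the probability that the partition cuts a given $\epsilon$-ball.

The first two terms belong to the task and to $f$. The third is created by the wrapper. With $\beta=D/\epsilon$, Głuch and Urbanke obtain $\delta=O(d^{3/2}/\beta)$ from cubes and $\delta=O(d/\beta)$ from ball carving (Charikar et al., 1998; Gupta et al., 2003). The sharpest bounds we know for the largest possible value $p^*(d,\beta)$ of $1-\delta$ are
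$$\Big(\frac{\beta-2}{\beta+2}\Big)^d\le p^*(d,\beta)\le\Big(1-\frac2\beta\Big)^d ; \tag{2}$$
see Naor (2024). The left side comes from carving with uniformly placed balls, and the right side from the Brunn–Minkowski inequality. They are roughly $e^{-4d/\beta}$ and $e^{-2d/\beta}$.

A classifier that is constant on cells can also be viewed as a classifier with one label per cell. For $k$ equally likely labels and Gaussian data, Fawzi et al. (2018) bound the fraction of $\epsilon$-robust inputs by roughly $\exp(-\epsilon\sqrt{2\ln k})$. Like the right side of (2), their argument treats each cell on its own.

Arguments that use the interaction between cells are available for surface area, which governs the limit $\epsilon\to0$. Milman and Neeman (2022) proved that simplicial partitions minimize Gaussian perimeter, and Issenhuth et al. (2023) applied this to generative models. Novaga and Song (2026) determined the asymptotically least surface area of parallelohedra. These results do not determine how much mass lies within a prescribed distance of the boundary. So we ask:

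*How robust is the best partition of high-dimensional space, and is it ball carving?*

**Our contributions:** We show that neither side of (2) is tight. As $\min(d,\beta)\to\infty$,
$$p^*(d,\beta)=\exp\big(-(2\sqrt2+o(1))\,d/\beta\big)$$
(Theorem 1). A truncated Poisson–Voronoi partition attains this at all radii simultaneously. For the same $\delta$, it certifies a radius $\sqrt2$ times that of uniform ball carving. The main work is to show that no partition does better, whatever the shape of its cells.

We then show that the wrapper really pays this term, so we obtain the optimal additive error in (1) (Theorem 2).

Finally, we solve two examples. For $k$ labels on Gaussian data we improve the exponent of Fawzi et al. from $\sqrt2\,\epsilon\sqrt{\ln k}$ to $2\epsilon\sqrt{\ln k}$, which is optimal (Theorem 3). For data on a sphere we find the exact limiting performance of the best partition, even when it is designed for that distribution (Theorem 4).

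## 2 OUR TECHNIQUES

### 2.1 Enlarging the cores

The *core* of a cell is the set of points whose $\epsilon$-ball lies inside it. Different cores are $2\epsilon$ apart. The classical argument enlarges each core by $\epsilon$. The enlarged sets are disjoint, and isoperimetry says that each has grown.

To get the right constant, we need the growth that comes from a distance of $\sqrt2\epsilon$. An observation of Blichfeldt (1929) shows that enlargements by slightly less than $\sqrt2\epsilon$ overlap a bounded number of times. This suffices when the cores have very small total mass. It gives nothing when they carry, say, half of the mass, which is the case of interest for classification.

### 2.2 Moving the cores

Suppose that a small set in Gaussian space lies in a half-space $\{\langle z,u\rangle\ge L\}$ and has measure $e^{-(1+o(1))L^2/2}$. Call such a set *flat*. Translating it by $-\ell u$ multiplies its measure by about $e^{\ell L}$, which is all that isoperimetry promises for an enlargement by $\ell$.

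If two sets at distance $2\epsilon$ are each translated by less than $\sqrt2\epsilon$, they can collide only when their directions form an obtuse angle. The corresponding half-spaces then have such a small intersection that a union bound removes all these pairs. The argument is a finite-distance relative of paired calibrations (Lawlor and Morgan, 1994).

### 2.3 Zooming in

Arbitrary cores are not flat. We show that most of them become flat when viewed through a narrower Gaussian with a random center, provided its width is chosen well. A quantity in the style of Bakry and Ledoux (1996) is monotone in the width, and its derivative measures the failure of flatness. Separation bounds the quantity, so at some width the derivative is small.

Mossel and Neeman (2018) used the same kind of random restriction to correlate noise-stable sets with half-spaces. We need nearly extremal correlation, for many small sets at once.

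## 3 PRELIMINARIES

We write $B_\epsilon(x)$ for the open Euclidean ball and $|A|$ for the volume of a set $A$. The standard Gaussian measure is $\gamma$, and $Y,Z$ are independent samples from it. All sets are Borel, and events involving a random partition and a point are assumed jointly measurable. Proofs not given in the text are in Appendix A.

**Definition 1 (Padded partitions).** A partition $\pi$ of $\mathbb R^d$ is *$D$-bounded* if each cell has diameter at most $D$. The cell containing $x$ is $\pi(x)$. A random $D$-bounded partition $\Pi$ is *$(D,\beta,\delta)$-padded* if $\mathbb P[B_{D/\beta}(x)\not\subseteq\Pi(x)]\le\delta$ for all $x$. We let $p^*(d,\beta)$ be the supremum of $1-\delta$ over such partitions. By scaling, it does not depend on $D$.

**Definition 2 (Cores).** The *$t$-core* of a cell is the set of $x$ for which $B_t(x)$ lies in the cell. A family of sets is *$2t$-separated* if points of different members are at distance at least $2t$.

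The $t$-cores of a partition are closed and $2t$-separated. In particular, a bounded set meets only finitely many of them.

**Definition 3 (The wrapper).** A task consists of a distribution $\mathcal D$ and a ground truth $h:\mathbb R^d\to\{\pm1\}$. For $X\sim\mathcal D$ let
$$R(f)=\mathbb P[f(X)\ne h(X)],\qquad AR(f,\epsilon)=\mathbb P[\exists x'\in B_\epsilon(X):f(x')\neq h(X)].$$
Let $S(D)$ be the infimum of the masses of sets whose removal leaves the two classes at distance at least $D$. The algorithm SMOOTH draws $\Pi$ and returns
$$g(x)=\operatorname{sgn}\mathbb E_X\big[f(X)\mathbf 1\{X\in\Pi(x)\}\big],$$
where $\operatorname{sgn}0=-1$.

**Fact 1** (Głuch and Urbanke, 2020, Lemmas 3 and 6).

- (a) The *Cube partition*, a uniformly shifted grid of half-open cubes of side $D/\sqrt d$, is $(D,\beta,2d^{3/2}/\beta)$-padded.
- (b) Suppose that $\Pi$ is $(D,D/\epsilon,\delta)$-padded, has countably many cells, and points in a common cell are at distance less than $D$. Then SMOOTH satisfies (1).

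**Fact 2 (Classical inequalities).**

- (a) *Gaussian isoperimetry* (Sudakov and Tsirelson, 1974; Borell, 1975). Let $\bar\Phi$ be the standard normal tail. If $\gamma(A)=\bar\Phi(a)$, then $\gamma(A+B_s(0))\ge\bar\Phi(a-s)$.
- (b) *Hypercontractivity* (Nelson, 1973). Let $T\psi(y)=\mathbb E\,\psi(\sqrt{1-\tau}\,y+\sqrt\tau Z)$. For $\kappa>0$ we have $\|T\psi\|_{L^{1+\kappa}(\gamma)}\le\|\psi\|_{L^{1+(1-\tau)\kappa}(\gamma)}$.
- (c) *Rearrangement.* For nonincreasing $k\ge0$, the integral $\int_A\int_Ck(\|x-y\|)\,dx\,dy$ does not decrease when $A,C$ are replaced by concentric balls of the same volumes (Riesz; see Lieb and Loss, 2001). The same holds on the sphere with concentric caps (Baernstein and Taylor, 1976).
- (d) *Isodiametry.* A set of diameter at most $2r$ has volume at most $|B_r(0)|$. A subset of the sphere with angular diameter at most $2\theta<\pi$ has at most the measure of a cap of angular radius $\theta$ (see Böröczky and Sagmeister, 2020).

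## 4 SEPARATED SETS IN GAUSSIAN SPACE

Nothing in this section depends on the dimension. Sets of measure zero are discarded.

**Definition 4 (Level and defect).** For a set $A$ define
$$L(A)=\sqrt{2\ln(e/\gamma(A))},\qquad b(A)=\mathbb E[Z\mid Z\in A],\qquad F(A)=L(A)-\|b(A)\|.$$
Let $u(A)$ be the unit vector in the direction of $b(A)$, or any unit vector if $b(A)=0$. For a family $(A_i)$ we write $p_i=\gamma(A_i)$, and similarly $L_i,F_i,u_i$.

The defect $F$ measures how far a set is from being flat.

**Lemma 1.** *We have $\|b(A)\|\le L(A)-1/L(A)$. For every $w>0$,*
$$\gamma\{z\in A:\langle z,u(A)\rangle<L(A)-w\}\le\gamma(A)\,\frac{F(A)+1}{w}.$$

The next lemma records what enlargement gives. Part (b) is Blichfeldt's argument.

**Lemma 2.** *Let $(A_i)$ be a finite $2t$-separated family.*

- *(a) $\sum_ip_iL_i\le(1-\sum_ip_i)/t+3+t/2$.*
- *(b) If $0<\kappa<1$ and $s=(1-\kappa)\sqrt2\,t$, then $\sum_ip_i\,e^{s(L_i-3-s/2)}\le1/\kappa$.*

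**Definition 5 (Zoom).** For a set $C$, a point $y$ and $0<\tau<1$, let
$$C^{y,\tau}=\{z:\sqrt{1-\tau}\,y+\sqrt\tau\,z\in C\}.$$

Zooming turns a $2t$-separated family into a $2t/\sqrt\tau$-separated one. It preserves measure on average: $\mathbb E\,\gamma(C^{Y,\tau})=\gamma(C)$.

**Lemma 3.** *Write $A_\tau=C^{Y,\tau}$.*

- *(a) For $0<\tau_0<1$,*
$$\int_{\tau_0}^1\mathbb E[\gamma(A_\tau)F(A_\tau)]\,\frac{d\tau}{\tau^{3/2}}\le\frac2{\sqrt{\tau_0}}\,\mathbb E[\gamma(A_{\tau_0})L(A_{\tau_0})].$$
- *(b) If $\gamma(C)\le e^{-\lambda^2/2}$ and $0<\kappa\le1/2$, then*
$$\mathbb E\big[\gamma(A_\tau)\mathbf 1\{L(A_\tau)<(1-\kappa)\lambda\sqrt\tau\}\big]\le\gamma(C)\,e^{-\kappa^2\lambda^2\tau/4}.$$

We now move the sets. A Lipschitz cutoff keeps their images exactly disjoint, so the error stays proportional to the separation.

**Lemma 4.** *Let $0<\kappa<1/3$, $M\ge1$, $\zeta=\kappa/(32M^2)$ and $\nu\ge12/\zeta$. Let $(A_i)$ be a finite $2s$-separated family with $s\le1/4$, and let $G=\{i:(1-\kappa)\nu\le L_i\le M\nu\}$. Then*
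$$\sum_ip_i+\big(e^{(1-3\kappa)\sqrt2\,s\nu}-1\big)\Big(\sum_{i\in G}p_i-\frac4{\zeta\nu}\sum_ip_i(F_i+1)-e^{-\kappa\nu^2/8}\Big)\le1+3s .$$

*Proof.* For $i\in G$ put $a_i=(1-\zeta)L_i\ge\nu/2$ and
$$H_i(w)=\{z:\langle z,u_i\rangle\ge a_i+w\}.$$
Call $i,j\in G$ *opposed* if $\langle u_i,u_j\rangle\le-\kappa$. Let $J(w)$ be the union of $H_i(w)\cap H_j(w)$ over all opposed pairs.

*The set $J(0)$ is small.* On $H_i(0)\cap H_j(0)$ we have $\langle z,a_iu_i+a_ju_j\rangle\ge a_i^2+a_j^2$. For an opposed pair, the exponential Markov inequality gives
$$\begin{aligned}\gamma(H_i(0)\cap H_j(0))&\le\exp\Big(-\frac{a_i^2+a_j^2}2-\kappa a_ia_j\Big)\\&\le\exp\Big(-\frac{L_i^2+L_j^2}2+2\zeta M^2\nu^2-\frac{\kappa\nu^2}4\Big)\le p_ip_j\,e^{-\kappa\nu^2/8}.\end{aligned}$$
Summing over pairs, $\gamma(J(0))\le e^{-\kappa\nu^2/8}$.

*The maps.* Let $\ell=s\sqrt{2/(1+\kappa)}$. For $i\in G$ define
$$\chi_i(z)=\min\{1,\operatorname{dist}(z,\,J(1)\cup H_i(2)^c)\},$$
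and let $\chi_i=0$ for $i\notin G$. Each $\chi_i$ is $1$-Lipschitz. For $i\in G$ it vanishes outside $H_i(2)\setminus J(1)$ and equals $1$ on $H_i(3)\setminus J(0)$. The map
$$T_i(z)=z-\ell\chi_i(z)u_i$$
is a bi-Lipschitz bijection. Its Jacobian is $1-\ell\langle\nabla\chi_i,u_i\rangle\ge1-\ell$ almost everywhere.

*The images $T_i(A_i)$ are disjoint.* Suppose $T_i(z)=T_j(z')$ with $z\in A_i$, $z'\in A_j$ and $i\ne j$. Then
$$2+2\kappa=\frac{4s^2}{\ell^2}\le\|\chi_i(z)u_i-\chi_j(z')u_j\|^2\le2-2\chi_i(z)\chi_j(z')\langle u_i,u_j\rangle .$$
So both cutoffs are positive and $i,j$ are opposed. Hence $z\in H_i(2)\setminus J(1)$ and $z'\in H_j(2)$. But $\|z-z'\|\le2\ell\le1$, so $z\in H_j(1)$ and therefore $z\in J(1)$. This is a contradiction.

*The images are larger.* By a change of variables,
$$\gamma(T_i(A_i))\ge(1-\ell)e^{-\ell^2/2}\int_{A_i}e^{\ell\chi_i(z)\langle z,u_i\rangle}\,d\gamma(z).$$
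The integrand is at least $1$ everywhere. Where $\chi_i=1$, it is at least $e^{\ell a_i}$, and $\ell a_i\ge(1-\kappa)^3\sqrt2\,s\nu$. Since $\ell\le\sqrt2/4$, we also have $e^{\ell^2/2}/(1-\ell)\le1+2\ell\le1+3s$. Summing over the disjoint images gives
$$\sum_ip_i+\big(e^{(1-3\kappa)\sqrt2\,s\nu}-1\big)\sum_{i\in G}\gamma\big((A_i\cap H_i(3))\setminus J(0)\big)\le1+3s.$$
For $i\in G$, Lemma 1 with $w=\zeta L_i-3\ge\zeta\nu/4$ gives $\gamma(A_i\setminus H_i(3))\le4p_i(F_i+1)/(\zeta\nu)$. Together with the bound on $\gamma(J(0))$, this proves the lemma. ∎

All our impossibility results follow from the next inequality.

**Lemma 5 (Concentration for many sets).** *For every $0<\eta<1$ there is $\lambda_0$ such that the following holds for all $\lambda\ge\lambda_0$ and $0<t\le\eta\lambda/4$. Let $(C_i)$ be a countable $2t$-separated family of total Gaussian measure $P$. Let $Q$ be the total measure of the members with $\gamma(C_i)\le e^{-\lambda^2/2}$. Then*
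$$P+\big(e^{(1-\eta)\sqrt2\,t\lambda}-1\big)Q\le1+\eta\,t\lambda .$$

*Proof.* By monotone convergence we may assume that the family is finite. Put $c=t\lambda$ and $\Lambda=e^{(1-\eta)\sqrt2c}-1$.

*Case 1: $c\ge2/\eta^2$.* Apply Lemma 2(b) with $\kappa=\eta/2$. If $\lambda_0\ge12/\eta$, then $3+s/2\le\eta\lambda/2$. The sets counted in $Q$ have level at least $\lambda$. Hence $Qe^{(1-\eta)\sqrt2c}\le2/\eta\le\eta c$, and the claim follows from $P\le1$.

*Case 2: $c<2/\eta^2$.* Now $\Lambda\le Kc$, where $K=\sqrt2\exp(2\sqrt2/\eta^2)$. We may assume $1-P\le Kc$, because otherwise $P+\Lambda Q\le1$.

For $\tau\in[1/\lambda,1)$ consider the random family $A_i=C_i^{Y,\tau}$, and put
$$s=t/\sqrt\tau,\qquad\nu=\lambda\sqrt\tau\ge\sqrt\lambda .$$
The family is $2s$-separated and $s\nu=c$. For large $\lambda_0$ we have $s\le1/4$. Averaging Lemma 2(a) over $Y$ gives
$$\mathbb E\sum_ip_iL_i\le\frac{1-P}s+4\le2K\nu. \tag{3}$$
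Sum Lemma 3(a) over $i$ with $\tau_0=1/\lambda$, and use (3) at $\tau_0$. This yields
$$\int_{1/\lambda}^1\frac{\mathbb E\sum_ip_iF_i}{\lambda\sqrt\tau}\,\frac{d\tau}\tau\le4K .$$
We can therefore fix $\tau\in[1/\lambda,1)$ with
$$\mathbb E\sum_ip_iF_i\le\frac{4K\nu}{\ln\lambda}. \tag{4}$$

Take $\kappa=\eta/3$ and $M=4K^2/\eta$, and define $\zeta$ and $G$ as in Lemma 4. For large $\lambda_0$ we have $\nu\ge12/\zeta$. Lemma 3(b) controls the levels below $(1-\kappa)\nu$. Markov's inequality and (3) control those above $M\nu$. Thus
$$\mathbb E\sum_{i\in G}p_i\ge Q-e^{-\kappa^2\nu^2/4}-\frac{2K}M. \tag{5}$$
Average Lemma 4 over $Y$ and insert (4), (5) and $\Lambda\le Kc$:
$$P+\Lambda Q\le1+\frac{3c}\nu+Kc\Big(\frac{2K}M+e^{-\kappa^2\nu^2/4}+\frac{16K}{\zeta\ln\lambda}+\frac4{\zeta\nu}+e^{-\kappa\nu^2/8}\Big).$$
The term $Kc\cdot2K/M$ equals $\eta c/2$. The constants $K,\kappa,\zeta$ depend only on $\eta$, and $\nu\ge\sqrt\lambda$. So the other error terms total at most $\eta c/2$ once $\lambda_0$ is large. ∎

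## 5 RANDOM PARTITIONS

To pass to Lebesgue measure, we look at a partition through Gaussians centered at all points $y$. From most of the relevant centers, a set of bounded diameter looks small.

**Lemma 6.** *Let $0<\eta<1/2$, $r=\sqrt{d/\eta}$ and $\lambda=(1-\eta)d/r$. If $d$ is large in terms of $\eta$, then every $C\subseteq\mathbb R^d$ of diameter at most $2r$ satisfies*
$$\int\gamma(C-y)\,\mathbf 1\{\gamma(C-y)>e^{-\lambda^2/2}\}\,dy\le\eta|C| .$$

**Lemma 7.** *For every $0<\eta<1/2$ there is $N_0$ such that the following holds for all $d,\beta\ge N_0$ and $D>0$. There is a cube $W\subseteq\mathbb R^d$ such that every $D$-bounded partition $\pi$ satisfies*
$$\frac{|\{x\in W:B_{D/\beta}(x)\subseteq\pi(x)\}|}{|W|}\le e^{-(2\sqrt2-12\eta)d/\beta}.$$

*Proof.* Take $r,\lambda$ from Lemma 6 and rescale so that $D=2r$. Put $t=2r/\beta$. Then
$$t\lambda=\frac{2(1-\eta)d}\beta,\qquad\frac t\lambda=\frac2{\beta\eta(1-\eta)},\qquad\lambda=(1-\eta)\sqrt{\eta d}.$$
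So Lemma 5 applies when $N_0$ is large.

Let $C_i$ be the intersections of the $t$-cores with $W$, and let $v|W|$ be their total volume. Let $P(y),Q(y)$ be the quantities of Lemma 5 for the family $(C_i-y)$. With $a=(1-\eta)\sqrt2\,t\lambda$, we have for every $y$
$$P(y)+(e^a-1)Q(y)\le1+\eta t\lambda. \tag{6}$$
By Fubini's theorem $\int P=v|W|$, and by Lemma 6 $\int Q\ge(1-\eta)v|W|$. Also $Q(y)\le P(y)\le\gamma(W-y)$. Integrating (6) over $W$ therefore gives
$$v\big(1+(1-\eta)(e^a-1)\big)\le1+\eta t\lambda+e^a\omega,\qquad\omega=\frac1{|W|}\int_{W^c}\gamma(W-y)\,dy .$$
By convexity, $1+(1-\eta)(e^a-1)\ge e^{(1-\eta)a}$. Hence
$$v\le e^{-(1-\eta)a+\eta t\lambda}+e^a\omega\le e^{-(2\sqrt2-11\eta)d/\beta}+e^a\omega .$$
The quantity $\omega$ does not depend on $\pi$ and tends to $0$ as the side of $W$ grows. A large enough cube gives the claim. ∎

The matching construction assigns each point to its nearest center, whereas ball carving assigns it to the earliest center in range.

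**Definition 6 (Truncated Voronoi partition).** Given $D>0$ and $0<\eta<1/10$, put $r=D/2$ and $r_0=(1-\eta)^2r$. Draw centers from a Poisson process of intensity $1/|B_{r_0}(0)|$. A point at distance less than $r$ from some center joins its nearest center, with ties broken lexicographically. The remaining points are grouped according to an independent Cube partition with parameter $D$.

This partition has countably many cells, and points in a common cell are at distance less than $D$. Its definition does not involve $\beta$.

**Lemma 8.** *There is $N_0=N_0(\eta)$ such that for all $d,\beta\ge N_0$, the truncated Voronoi partition is $(D,\beta,\delta)$-padded with*
$$1-\delta\ge e^{-(2\sqrt2+O(\eta))d/\beta}.$$
*The implied constant is absolute.*

## 6 MAIN RESULTS

**Theorem 1.** *For every $\eta>0$ there is $N_0$ such that for all $d,\beta\ge N_0$,*
$$e^{-(2\sqrt2+\eta)d/\beta}\le p^*(d,\beta)\le e^{-(2\sqrt2-\eta)d/\beta}.$$
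*In particular, fix $0<\delta<1$ and let $d\to\infty$. The infimum of those $\beta$ for which $\mathbb R^d$ has a $(D,\beta,\delta)$-padded partition is*
$$\big(2\sqrt2+o(1)\big)\frac d{\ln\frac1{1-\delta}} .$$

*Proof.* After renaming $\eta$, the lower bound is Lemma 8. A $(D,\beta,\delta)$-padded partition pads, in expectation, at least a $1-\delta$ fraction of any cube. So Lemma 7 gives the upper bound. The last statement follows because $p^*$ is nondecreasing in $\beta$. ∎

For example, take $D=20\,d\epsilon$ and let $d\to\infty$. The bounds (2) place the optimal $\delta$ between $0.095$ and $0.182$. By Theorem 1, it converges to $1-e^{-\sqrt2/10}\approx0.132$.

A cut ball need not contain an adversarial example, since neighboring cells may receive the same label. In the worst case, however, it does.

**Theorem 2.** *For every $\eta>0$ there is $N_0$ such that the following holds whenever $d\ge N_0$ and $D/\epsilon\ge N_0$.*

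*(a) With a suitable truncated Voronoi partition, for every task and every $f$, SMOOTH satisfies*
$$\mathbb E\,AR(g,\epsilon)\le2S(D)+2R(f)+1-e^{-(2\sqrt2+\eta)d\epsilon/D}.$$

*(b) Let SMOOTH use any $D$-bounded random partition whose law depends on the task only through $\operatorname{supp}\mathcal D$. For every $0<\rho<1$ there are a task with $S\equiv0$ and a classifier with $R(f)=\rho$ such that*
$$\mathbb E\,AR(g,\epsilon)\ge(1-\rho)\big(1-e^{-(2\sqrt2-\eta)d\epsilon/D}\big).$$

*Proof.* Part (a) follows from Lemma 8 and Fact 1(b).

For (b), take the cube $W$ of Lemma 7 and a closed cube $W'\supseteq W+B_{D+\epsilon}(0)$. Let $\Pi$ be the partition used for the support $W'$. By Lemma 7 and averaging, after renaming $\eta$, some $x_0\in W$ has
$$\mathbb P[B_\epsilon(x_0)\subseteq\Pi(x_0)]\le e^{-(2\sqrt2-\eta)d\epsilon/D}.$$
Let $h\equiv1$. Let $\mathcal D$ put mass $1-\rho$ on $x_0$ and spread mass $\rho$ uniformly over $W'$. Let $f=1$ at $x_0$ and $f=-1$ elsewhere. Then $S\equiv0$ and $R(f)=\rho$. The classifier $g$ equals $-1$ outside $\Pi(x_0)$, so $x_0$ can be attacked whenever its ball is cut. ∎

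Part (b) covers both partitions of Głuch and Urbanke, since their ball carving uses only a net of the support. As $\rho$ is arbitrary, increasing the coefficients of $S(D)$ and $R(f)$ in (1) cannot reduce the additive term. The statement concerns SMOOTH, and does not limit other ways of making $f$ robust.

## 7 THOUGHT EXPERIMENTS

We now fix the data distribution and allow the partition to be designed for it.

### 7.1 Many classes on Gaussian data

As in Fawzi et al. (2018), let the data come from a generator: $X=\Psi(Z)$, where $\Psi$ is a $1$-Lipschitz map between Euclidean spaces of any dimensions.

**Theorem 3.** *For every $0<\eta<1$ there is $k_0$ such that the following holds for $k\ge k_0$ and $0<\epsilon\le\eta\sqrt{\ln k}/12$. If each value of $f(X)$ has probability at most $1/k$, then*
$$\mathbb P[f\text{ is constant on }B_\epsilon(X)]\le e^{-(2-\eta)\epsilon\sqrt{\ln k}}.$$
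*For $X=Z\in\mathbb R^k$ and $f(x)=\arg\max_ix_i$, this probability is at least $e^{-2\epsilon\sqrt{\ln k}-\epsilon^2}$.*

*Proof.* The preimages under $\Psi$ of the $\epsilon$-cores of the classes are $2\epsilon$-separated, and each has measure at most $1/k$. Apply Lemma 5 with parameter $\eta/4$, $t=\epsilon$ and $\lambda=\sqrt{2\ln k}$. Here $P=Q$, so
$$\ln P\le-\Big(2-\frac{2+\sqrt2}4\,\eta\Big)\epsilon\sqrt{\ln k}.$$

The arg max is constant on $B_\epsilon(x)$ when the top coordinate leads by at least $\sqrt2\epsilon$. With $\varphi,\Phi$ the normal density and distribution function, this has probability
$$k\int\varphi(x+\sqrt2\epsilon)\,\Phi(x)^{k-1}dx=e^{-\epsilon^2}\,\mathbb E\,e^{-\sqrt2\epsilon\max_iZ_i}.$$
Now use Jensen's inequality and $\mathbb E\max_iZ_i\le\sqrt{2\ln k}$. ∎

Thus a linear classifier has the optimal exponent at every radius $\epsilon=o(\sqrt{\ln k})$.

### 7.2 Concentric spheres

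On a sphere the answer acquires a curvature correction.

**Theorem 4.** *Fix $c>0$ and $0<D<2$, and let $\mu$ be the uniform distribution on the unit sphere of $\mathbb R^d$. With the supremum taken over $D$-bounded partitions of $\mathbb R^d$,*
$$\lim_{d\to\infty}\ \sup_\pi\ \mu\{x:B_{c/d}(x)\subseteq\pi(x)\}=\exp\Big(-\sqrt2\,c\sqrt{4/D^2-1}\Big).$$

Głuch and Urbanke test their method on the dataset of Gilmer et al. (2018), which consists of two spheres of radii $1$ and $1.3$. Take $D=0.3$, the distance between the classes. The two spheres can be treated separately by splitting all cells at radius $1.15$. Rescaling Theorem 4 shows that the largest fraction of the data that a $D$-bounded partition can pad at radius $c/d$ tends to
$$\tfrac12\big(e^{-a_1c}+e^{-a_{1.3}c}\big),\qquad a_\varrho=\sqrt{8/D^2-2/\varrho^2}.$$
Numerically, $a_1\approx9.32$ and $a_{1.3}\approx9.37$.

## 8 OPEN PROBLEMS & RESEARCH DIRECTIONS

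Our error terms decay very slowly, partly because the choice of scale in (4) gains only a logarithm. It would be useful to know the true rate of convergence in Theorem 1.

The bounds (2) hold for every norm. For $\ell_\infty$, a shifted grid attains the constant $2$, so the improvement to $2\sqrt2$ had to use Euclidean geometry. We do not know the constant for $\ell_1$, or whether any family of norms forces the value $4$.

Finally, we have not considered running time. Locating a point in the truncated Voronoi partition by direct search takes time exponential in $d$. Can the constant $2\sqrt2$ be reached in polynomial time?

## A Omitted proofs

### A.1 Proofs of Section 4

**Proof of Lemma 1.** Write $p,L,b,u,F$ for the parameters of $A$. By Jensen's inequality,
$$e^{\|b\|^2}\le\mathbb E[e^{\langle b,Z\rangle}\mid Z\in A]\le e^{\|b\|^2/2}/p .$$
So $\|b\|^2\le L^2-2\le(L-1/L)^2$.

Let $\xi$ be $\langle Z,u\rangle$ conditioned on $Z\in A$. Then $\mathbb E\xi=\|b\|$ and
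$$\mathbb E(\xi-L)_+\le\frac1p\int_L^\infty e^{-x^2/2}dx\le\frac{e^{-L^2/2}}{pL}\le1 .$$
Hence $\mathbb E(L-\xi)_+\le F+1$. Markov's inequality completes the proof. ∎

**Proof of Lemma 2.** We first show that for every set $A$ of level $L$ and every $s>0$,
$$\gamma(A+B_s(0))\ge\gamma(A)\,e^{s(L-3-s/2)}. \tag{7}$$
This is trivial if $L\le3$. Otherwise write $\gamma(A)=\bar\Phi(a)$. Since $\bar\Phi(a)\ge\varphi(a_++1)$, we have
$$L^2\le2+\ln(2\pi)+(a_++1)^2\le(a_++3)^2,$$
and so $a\ge L-3$. Now (7) follows from Fact 2(a) and
$$\bar\Phi(a-s)=\int_a^\infty\varphi(x)e^{sx-s^2/2}dx\ge\bar\Phi(a)\,e^{sa-s^2/2}.$$

(a) The sets $A_i+B_t(0)$ are disjoint. By (7) and $e^x\ge1+x$, we get $\sum_ip_i(1+t(L_i-3-t/2))\le1$. Rearranging gives the claim.

(b) Suppose that $x$ lies in $m$ of the sets $A_i+B_s(0)$. Choose points $y_1,\dots,y_m$ of the corresponding $A_i$ within distance $s$ of $x$. Then
$$4t^2m(m-1)\le\sum_{i,j}\|y_i-y_j\|^2\le2m\sum_i\|y_i-x\|^2\le4t^2m^2(1-\kappa)^2 .$$
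So $m\le1/\kappa$. It follows that $\sum_i\gamma(A_i+B_s(0))\le1/\kappa$, and we apply (7). ∎

**Proof of Lemma 3.** (a) Let $q(x,\tau)=\mathbb P[x+\sqrt\tau Z\in C]$. This function is smooth and positive, and $\partial_\tau q=\frac12\Delta q$. At $x=\sqrt{1-\tau}\,Y$ we have
$$q=\gamma(A_\tau),\qquad\nabla q=q\,b(A_\tau)/\sqrt\tau.$$
Let $\phi(q)=qL$, where $L=\sqrt{2\ln(e/q)}$. Then
$$\phi'(q)=L-\frac1L,\qquad\phi''(q)=-\frac{1+L^{-2}}{qL}.$$
Put $m(\tau)=\mathbb E[\gamma(A_\tau)L(A_\tau)]=\mathbb E\,\phi(q(\sqrt{1-\tau}\,Y,\tau))$.

By Cauchy–Schwarz, each second spatial partial derivative of $q$ is at most $\sqrt{2q}/\tau$ in absolute value. By Lemma 1, $\|\nabla q\|\le qL/\sqrt\tau$. So the time derivative and the first two spatial derivatives of $\phi(q)$ are bounded, locally uniformly in $\tau$. We may therefore differentiate under the expectation and integrate by parts. Writing $b=b(A_\tau)$,
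$$\begin{aligned}m'(\tau)&=\mathbb E\big[(\partial_\tau-\tfrac12\Delta)\phi(q)\big]=-\tfrac12\,\mathbb E\big[\phi''(q)\|\nabla q\|^2\big]\\&=\frac1{2\tau}\,\mathbb E\Big[q\|b\|^2\,\frac{1+L^{-2}}L\Big]\le\frac1{2\tau}\,\mathbb E\big[q\|b\|\big].\end{aligned}$$
The last step uses $\|b\|\le L(1-L^{-2})$. Consequently,
$$\Big(\frac m{\sqrt\tau}\Big)'=\frac{2\tau m'-m}{2\tau^{3/2}}\le-\frac{\mathbb E[\gamma(A_\tau)F(A_\tau)]}{2\tau^{3/2}} .$$
Integrate over $(\tau_0,1)$ and use $m\ge0$.

(b) Put $\nu=\lambda\sqrt\tau$. Fact 2(b), applied to $\mathbf 1_C$, gives
$$\mathbb E\,\gamma(A_\tau)^{1+\kappa}\le\gamma(C)^{\frac{1+\kappa}{1+(1-\tau)\kappa}}\le\gamma(C)^{1+\kappa(1-\kappa)\tau}\le\gamma(C)\,e^{-\kappa(1-\kappa)\nu^2/2}.$$
On the event $L(A_\tau)<(1-\kappa)\nu$ we have $\gamma(A_\tau)^\kappa\ge e^{-\kappa(1-\kappa)^2\nu^2/2}$. The expectation in the statement is thus at most $\gamma(C)e^{-\kappa^2(1-\kappa)\nu^2/2}$, and $1-\kappa\ge1/2$. ∎

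### A.2 Proofs of Section 5

**Proof of Lemma 6.** We may assume $|C|>0$. Let $\varrho$ be the radius of a ball of volume $|C|$. By Fact 2(d), $\varrho\le r$. Since $\int\gamma(C-y)\,dy=|C|$, the set of $y$ with $\gamma(C-y)>e^{-\lambda^2/2}$ has volume at most $e^{\lambda^2/2}|C|$. By Fact 2(c), the integral in the statement is at most
$$|C|\cdot\mathbb P\big[\|U+\sigma Z\|^2\le e^{\lambda^2/d}\big],$$
where $U$ is uniform in the unit ball and $\sigma=1/\varrho$.

We have $\sigma^2d\ge\eta$ and $\lambda^2/d=(1-\eta)^2\eta$. Define
$$\Xi=\frac{\|U+\sigma Z\|^2-1}{\sigma^2d}=\frac{\|Z\|^2}d+\frac{2\langle U,Z\rangle}{\sigma d}-\frac{1-\|U\|^2}{\sigma^2d}.$$
Because $e^x-1\le x/(1-x)$ for $0\le x<1$, the event above implies $\Xi\le1-\eta$. On the other hand,
$$\mathbb E|\Xi-1|\le\sqrt{\frac2d}+\frac2{\sqrt{\eta d}}+\frac2{\eta d}.$$
For large $d$ this is at most $\eta^2$, and Markov's inequality applies. ∎

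**Proof of Lemma 8.** By stationarity it suffices to consider $B_t(0)$, where $t=2r/\beta$. Let $z$ be the center nearest to $0$ and put $\varrho=\|z\|$. Then $V=(\varrho/r_0)^d$ is a standard exponential variable. Given $z$, the other centers form a Poisson process outside $B_\varrho(0)$.

*Cuts by Voronoi faces.* Call a point $w$ with $\|w\|\ge\varrho$ *dangerous* if the bisector of $z$ and $w$ meets $B_t(0)$, that is, if
$$\|w\|^2-\varrho^2<2t\|w-z\|.$$
Given $z$, there is no dangerous center with probability $e^{-N}$, where $N$ is the volume of the dangerous set divided by $|B_{r_0}(0)|$.

Since $\|w-z\|\le\|w\|+\varrho$, a dangerous point has $\|w\|<\varrho+2t$. If $\xi$ is the cosine of its angle with $z$, the triangle inequality then gives $\|w-z\|\le2t+\varrho\sqrt{2-2\xi}$. Also $\|w\|^2-\varrho^2\ge2\varrho(\|w\|-\varrho)$. With $y=t/\varrho$, it follows that
$$\|w\|/\varrho\le1+y\big(\sqrt{2-2\xi}+2y\big)\le1+y\big(\sqrt2-\xi/\sqrt2+2y\big).$$
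For a uniform direction, $\mathbb Ee^{x\xi}\le e^{x^2/(2d)}$ for all real $x$. Integrating in polar coordinates gives
$$N\le V\big(e^{dy(\sqrt2+3y)}-1\big).$$

Put $r_1=(1-\eta)r_0$, $y_1=t/r_1$ and $a=dy_1(\sqrt2+3y_1)$. If $\varrho\ge r_1$, then $N\le V(e^a-1)$. The event $\varrho<r_1$ has probability at most $(1-\eta)^d$. On that event,
$$N\le\frac{(r_1+2t)^d-r_1^d}{r_0^d}\le e^{2dy_1}-1,$$
so $1-e^{-N}\le\min(1,N)\le4dy_1$. Since $\mathbb Ee^{-V(e^a-1)}=e^{-a}$, there is no dangerous center with probability at least
$$e^{-a}-4dy_1(1-\eta)^d .$$

*Cuts caused by truncation.* If there is no dangerous center, the ball can be cut in only two ways. Either $|\varrho-r|<t$, or $\varrho\ge r+t$ and the Cube partition cuts it.

Assume $\beta\ge2/\eta$, so that $r-t\ge r_0/(1-\eta)$. For $x\ge r-t$ put $v=(x/r_0)^d\ge(1-\eta)^{-d}$. The density of $\varrho$ at $x$ is $(d/x)ve^{-v}\le d/(xv)$, and $\mathbb P[\varrho\ge x]=e^{-v}\le1/v$. So the first event has probability at most $2dy_1(1-\eta)^d$. By Fact 1(a), the second has probability at most $d^{3/2}y_1(1-\eta)^d$.

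*Conclusion.* The ball stays whole with probability at least
$$e^{-a}-7d^{3/2}y_1e^{-\eta d}\ge e^{-a}\big(1-5\sqrt d\,a\,e^{a-\eta d}\big).$$
For large $\beta$ we have $y_1\le\eta$ and $a\le\eta d/2$. For large $d$, the quantity $5\sqrt d\,a\,e^{-\eta d/2}$ is then at most $\min(1/2,\eta a/2)$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the probability is at least $e^{-(1+\eta)a}$. Finally,
$$(1+\eta)a\le\frac{2d}\beta\cdot\frac{(1+\eta)(\sqrt2+3\eta)}{(1-\eta)^3}=\big(2\sqrt2+O(\eta)\big)\frac d\beta. \qquad∎$$

### A.3 Proofs of Section 7

**Proof of Theorem 4.** Let $\theta=\arcsin(D/2)$, so that $\cot\theta=\sqrt{4/D^2-1}$. Let $v(\alpha)$ be the measure of a cap of angular radius $\alpha\le\pi/2$. It is proportional to $\int_0^{\sin\alpha}x^{d-2}(1-x^2)^{-1/2}dx$. Hence
$$v(\alpha)/\sin^{d-1}\alpha\ \text{ is nondecreasing in }\alpha. \tag{8}$$

*Upper bound.* Let $C_i$ be the intersections of the $(c/d)$-cores with the sphere, and let $P$ be their total $\mu$-measure. Let $\hat C_i$ be the cone over $C_i$, so that $\gamma(\hat C_i)=\mu(C_i)$. Fix $\eta,\tau\in(0,1)$ and set
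$$\lambda^2=(d-1)\ln\big(1+(1-\eta)\tau\cot^2\theta\big),\qquad X=\sqrt{1-\tau}\,Y+\sqrt\tau Z .$$
We claim that, uniformly over the partition and over $i$ with $\mu(C_i)>0$,
$$\mathbb P\big[\gamma(\hat C_i^{Y,\tau})>e^{-\lambda^2/2}\ \big|\ X\in\hat C_i\big]=o(1). \tag{9}$$

Write $\mu(C_i)=v(\alpha)$. By Fact 2(d), $\alpha\le\theta$. Define $\alpha'$ by $\cos\alpha'=\sqrt{1-(1-\eta)\tau}\,\cos\alpha$. Then
$$\frac{\sin^2\alpha'}{\sin^2\alpha}=1+(1-\eta)\tau\cot^2\alpha,$$
so (8) gives $v(\alpha')\ge e^{\lambda^2/2}v(\alpha)$.

By rotation invariance, the function $y\mapsto\gamma(\hat C_i^{y,\tau})$ has mean $v(\alpha)$ on every sphere around the origin. It therefore exceeds $e^{-\lambda^2/2}$ on at most a $v(\alpha')$ fraction of each such sphere. Given $\|X\|$ and $\|Y\|$, the joint density of the two directions is a decreasing function of their distance. By Fact 2(c), the probability in (9) is at most
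$$\mathbb P\big[\angle(Y,e_1)\le\alpha'\ \big|\ \angle(X,e_1)\le\alpha\big].$$
Under this conditioning, (8) shows that $\cos\angle(X,e_1)=\cos\alpha+o(1)$ in probability. We can write $Y=\sqrt{1-\tau}\,X+\sqrt\tau Z'$ with $Z'$ standard Gaussian and independent of $X$. Thus $\cos\angle(Y,e_1)=\sqrt{1-\tau}\cos\alpha+o(1)$ in probability, uniformly in $\alpha\le\theta$. This is below $\cos\alpha'$ by a fixed margin, which proves (9).

Now delete the ball of radius $(1-\eta)\sqrt d$ from the cones. This removes Gaussian measure $o(1)$ and makes the family $2(1-\eta)c/\sqrt d$-separated. Apply Lemma 5 to its zoom at $(Y,\tau)$, with $t=(1-\eta)c/\sqrt{\tau d}$, and average over $Y$. By (9), both masses in Lemma 5 have expectation at least $P-o(1)$. Since $t\lambda$ stays bounded,
$$P\,e^{(1-\eta)\sqrt2\,t\lambda}\le1+\eta t\lambda+o(1).$$
Let $d\to\infty$ and then $\tau,\eta\to0$. In this limit $t\lambda\to c\cot\theta$, which gives the upper bound.

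*Lower bound.* Fix $0<\alpha<\theta$ and draw $\lceil1/v(\alpha)\rceil$ independent centers $z_j\sim\mu$. Let cell $j$ be the Voronoi cell of $z_j$ in $\mathbb R^d$, intersected with $B_{D/2}(z_j\cos\alpha)$. Leave all other points as singletons. This partition is $D$-bounded.

Fix a unit vector $x$ and order the centers so that $\xi_j=\langle x,z_j\rangle$ is decreasing. The inner product of $x$ with a uniform center has density proportional to $(1-\xi^2)^{(d-3)/2}$. So the expected number of $j$ with
$$\frac{d\cos\alpha}{\sin^2\alpha}\,(\xi_j-\cos\alpha)>s$$
tends to $e^{-s}$ for every real $s$. These rescaled values therefore converge to a Poisson process of intensity $e^{-s}ds$. The gap between the top two points of that process is a standard exponential variable.

In particular, $\|x-z_1\cos\alpha\|\to\sin\alpha<D/2$ in probability, so the truncation matters with probability $o(1)$. The ball $B_{c/d}(x)$ lies in the Voronoi cell of $z_1$ exactly when
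$$\xi_1-\xi_j\ge(c/d)\,\|z_1-z_j\|\quad\text{for all }j.$$
Only indices with $\xi_1-\xi_j<2c/d$ can violate this, and their number is bounded in probability. Given the $\xi_j$, the components of the centers orthogonal to $x$ have independent uniform directions. So $\|z_1-z_j\|\to\sqrt2\sin\alpha$ in probability for all these $j\ne1$.

The padding probability therefore tends to $e^{-\sqrt2\,c\cot\alpha}$. Averaging over $x$ shows that some realization of the partition does at least as well. Letting $\alpha\uparrow\theta$ completes the proof. ∎
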